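# A Frobenius Dichotomy for Actor-Critic Fixed Points under Smooth Policy Parametrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite Markov decision process (MDP) with a full-rank linear critic, the expected actor update defines an analytic differential form $\omega$ on the set of policies. An exact hypergradient makes $\omega$ the differential of a function. Dropping or approximating the implicit gradient generally does not. We determine which analytic update rules have fixed points that can be found at a cost independent of the number $n$ of actor parameters. Cost is counted in queries to the policy parametrization, in the worst case over parametrizations on the unit ball with bounded first and second derivatives.

The criterion is the Frobenius condition $\omega\wedge d\omega=0$. If it holds, $\exp(O(1/\epsilon))$ queries find an $\epsilon$-fixed point for every $n$, even when the learning dynamics cycle. If it fails anywhere, every randomized algorithm needs $2^{\Omega(n)}$ queries, at an accuracy that depends only on the rule.

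For almost every MDP and feature map with $k\ge2$ features, at least $k+5$ states and at least two actions, the condition fails for vanilla actor-critic and for regularized Nyström hypergradients. Exact hypergradients need only $O(\epsilon^{-2})$ queries.

## 1 Introduction

In bilevel optimization (BLO), a leader chooses $\theta$ and a follower answers by minimizing a strongly convex loss:

$$\max_\theta\ \Phi(\theta)\doteq J(\theta,w^*(\theta))\qquad\text{s.t.}\qquad w^*(\theta)=\arg\min_w L(\theta,w).$$

The *hypergradient* $\nabla\Phi$ is the sum of the direct gradient $\nabla_\theta J$ and an implicit term involving the inverse of the follower's Hessian. Ascending it leads to a first-order Stackelberg point in a number of steps that does not depend on the dimension.

Most algorithms follow some other direction. Vanilla actor-critic (AC) omits the implicit term. Prakash et al. [1] keep it, but replace the inverse Hessian by the regularized Nyström approximation of Hataya and Yamada [2]. They motivate hypergradients by the cycling of simultaneous updates, and their convergence bound contains an error term due to the approximation.

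Cycling is a defect of one dynamic, however, and another algorithm might reach the same fixed point quickly. We therefore ask which update rules have fixed points that *some* algorithm can find when the actor is large.

### 1.1 Actor-Critic Methods

Consider an MDP with $S$ states, $A$ actions, transitions $P$, rewards $r$, discount $\gamma\in(0,1)$ and a positive initial distribution $\nu_0$. Its policies $p$ form a polytope $\mathcal K$. Write $\nu_p$ for the normalized discounted occupancy and $V^p$ for the value function.

The critic is $V_w(s)=w^\top\phi(s)$, with $k$ linearly independent features. As in [1], the two objectives are

$$J(p,w)=\mathbb E_{s\sim\nu_p}[V_w(s)],\qquad L(p,w)=\tfrac12\,\mathbb E_{s\sim\nu_p}\big[(V^p(s)-V_w(s))^2\big].\tag{1}$$

Once the critic has responded, an AC method assigns to each policy a direction $G(p)$ in policy space. The actor is a parametrization $p=\pi(\theta)$, and backpropagation gives the expected update

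$$F(\theta)=D\pi(\theta)^\top G(\pi(\theta)).\tag{2}$$

Equation (2) says that $F$ is the pullback of the 1-form $\omega=\sum_iG_i(p)\,dp_i$. We call $\omega$ the *rule*. It depends on the MDP, the features and the method, but not on $\pi$. We fix the rule and let the number of actor parameters grow.

### 1.2 Contributions

Our main result classifies all analytic rules on a compact convex set. It concerns worst-case parametrizations on the unit ball of $\mathbb R^n$ whose first two derivatives are bounded by one.

* If $\omega\wedge d\omega\equiv0$, a deterministic algorithm finds an $\epsilon$-fixed point with $\exp(O(1/\epsilon))$ queries, independently of $n$ (Theorem 4.2).
* Otherwise, the randomized query complexity is $2^{\Theta(n)}$ for every sufficiently small fixed $\epsilon$, even with derivatives of all orders. The corresponding white-box problem is PPAD-hard (Theorem 4.4).

Cycling, and the failure to be a gradient, are therefore not what makes a rule hard. The rotation $p_1dp_2-p_2dp_1$ has both defects and lies on the dimension-free side.

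Hardness also needs no specially designed MDP. If $A\ge2$, $k\ge2$ and $S\ge k+5$, vanilla AC is on the exponential side for almost every MDP and feature map. So is the expected Nyström hypergradient, for any regularization $\alpha>0$ and any fixed distribution over columns, even if all columns are used (Theorem 5.1). The exact hypergradient always needs only $O(\epsilon^{-2})$ queries.

**Related work on game-theoretic AC.** Stackelberg formulations of AC appear in [1, 3, 4]. Wen et al. [4] show that the hypergradient recovers the policy gradient for a tabular critic. Nota and Thomas [5] show that a common policy update is not a gradient. These works do not bound the complexity of fixed points from below.

Hirsch, Papadimitriou and Vavasis [6] proved exponential query bounds for general Brouwer maps by hiding a long path. Rubinstein [7] used error-correcting codes to work in the Euclidean norm, and Hubáček and Yogev [8] embedded paths in objective functions. We use all three ideas. The additional difficulty is that the rule is prescribed. We overcome it with a hard field that is a gradient in all coordinates but one.

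For min-max problems over product domains, Bernasconi and Castiglioni [9] proved PPAD-hardness. Bernasconi et al. [10] proved a $2^{n^{\Omega(1)}}$ query bound at inverse-polynomial accuracy, with two high-dimensional players. Our Corollary 4.6 concerns general-sum games, and gives $2^{\Omega(n)}$ at constant accuracy when one player is scalar and strongly convex.

The link between integrability and the absence of small improving cycles is classical in consumer theory [11]. Our upper bound rests on a global theorem of Haefliger [12].

## 2 Mathematical Preliminaries

**Notation.** Norms are Euclidean or the induced operator norms. We write $\mathcal B^n$ for the closed unit ball of $\mathbb R^n$, $D$ for the derivative, and $d$ for the exterior derivative. Constants in $O(\cdot)$ may depend on the rule, but never on $n$ or $\pi$.

**Concepts.** Let $\mathcal K\subset\mathbb R^m$ be compact and convex with nonempty interior. The policy polytope is viewed inside its affine hull. A *rule* is a smooth 1-form $\omega=\sum_iG_i\,dp_i$ on a connected open neighborhood of $\mathcal K$. We fix $\Lambda\ge1$ that bounds both $\|G\|$ and the Lipschitz constant of $G$ on $\mathcal K$.

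A $C^2$ map $\pi:\mathcal B^n\to\mathcal K$ is *admissible* if $\|D\pi\|\le1$ and $\|D^2\pi\|\le1$.

**Definition 2.1.** A rule is *integrable* if $\omega\wedge d\omega=0$ on $\mathcal K$. Equivalently, for all $i,j,l$,

$$G_i(\partial_jG_l-\partial_lG_j)+G_j(\partial_lG_i-\partial_iG_l)+G_l(\partial_iG_j-\partial_jG_i)=0.$$

**Definition 2.2.** A point $\theta\in\mathcal B^n$ is an *$\epsilon$-fixed point* of the update (2) if

$$\operatorname{gap}(\theta)\doteq\max_{\theta'\in\mathcal B^n}\langle F(\theta),\theta'-\theta\rangle=\|F(\theta)\|-\langle F(\theta),\theta\rangle\le\epsilon.$$

The gap vanishes exactly at the fixed points of projected ascent along $F$. Such points exist by Brouwer's theorem.

An algorithm knows the rule and has query access to $\pi$. In our upper bounds, a query at $\theta$ returns $\pi(\theta)$ and $D\pi(\theta)$. In our lower bounds, $\pi$ is smooth and a query returns all of its derivatives. A randomized algorithm must succeed with probability at least $2/3$ on every admissible $\pi$.

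We use two classical theorems. The kernel of an integrable form without zeros is a codimension-one foliation, and we state Haefliger's theorem in this language.

**Theorem 2.3 (Haefliger [12]; see [13, Ch. VI]).** *Let $\omega$ be a real-analytic 1-form without zeros on an open subset $\mathcal U$ of Euclidean space, with $\omega\wedge d\omega=0$. No smooth embedded closed curve on whose tangent $\omega$ is everywhere positive is null-homotopic in $\mathcal U$.*

**Theorem 2.4 (Darboux; see [14, Thm. 2.5.1]).** *If a smooth 1-form on a 3-manifold satisfies $\omega\wedge d\omega\ne0$ at a point, then there are smooth coordinates centered at that point in which $\omega=dx_3+x_1\,dx_2$.*

## 3 Ascent with Radial Scans

Under the rotation $p_1dp_2-p_2dp_1$, ascent can carry the policy around the origin forever. The parameter ball is contractible, however. If a loop of parameters carries the policy once around the origin, then any surface spanning that loop contains a parameter mapped to the origin. That parameter is a fixed point.

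Algorithm 1 searches such a surface while it ascends. It inspects the segment between each iterate and the initial point.

> **Algorithm 1: Ascent with radial scans**
>
> **Input:** $\epsilon\in(0,1]$. Set $h=1/\lceil20\Lambda/\epsilon\rceil$ and $\theta^{(0)}=0$.
>
> **For** $t=0,1,2,\dots$
>
> 1. *Scan.* Query $jh\,\theta^{(t)}$ for $j=0,1,\dots,1/h$. If one of these points has gap at most $\epsilon$, return it.
> 2. *Step.* Set $\theta^{(t+1)}=(1-h)\,\theta^{(t)}+h\,F(\theta^{(t)})/\|F(\theta^{(t)})\|$.

Step 2 is a Frank–Wolfe step. It is well defined because a point with positive gap has $F\ne0$.

## 4 Convergence and Hardness

All proofs are in Appendix A. The upper bound uses one assumption, which holds for the AC rules of Section 5 because their coefficients are rational functions without poles on $\mathcal K$.

**Assumption 4.1.** The rule is real-analytic.

**Theorem 4.2 (Convergence).** *Let $\omega$ be integrable and satisfy Assumption 4.1. For every $n$ and every admissible $\pi$, Algorithm 1 returns an $\epsilon$-fixed point after $\exp(O(1/\epsilon))$ queries. Moreover:*

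1. *If $G$ has no zero in $\mathcal K$, it makes $O(\epsilon^{-2m-1})$ queries.*
2. *If $\omega=\lambda\,d\Psi$ on $\mathcal K$, with $\lambda$ continuous and $\Psi$ of class $C^1$, it suffices to query the iterates, and $O(\epsilon^{-2})$ queries are enough.*

The lower bound starts from fields that depart from a gradient in a single coordinate. Let $y$ denote the last coordinate of $\theta$.

**Theorem 4.3 (One non-gradient coordinate).** *There are absolute constants $\epsilon_1,C>0$ with the following property. For every large $n$, there is a family of pairs of smooth functions $f,c:10\mathcal B^n\to\mathbb R$ whose values and first two derivatives are bounded by $C$. On this family, finding $\theta\in10\mathcal B^n$ with*

$$10\|F(\theta)\|-\langle F(\theta),\theta\rangle\le\epsilon_1,\qquad\text{where }F=\nabla f+c\,\nabla y,\tag{3}$$

*requires $2^{\Omega(n)}$ randomized queries to $f$, $c$ and all their derivatives.*

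By Darboux's theorem, every non-integrable rule contains a copy of this problem.

**Theorem 4.4 (Hardness).** *Let $\omega$ be a smooth rule that is not integrable. There is $\epsilon_0>0$, depending only on $\omega$ and $\mathcal K$, such that:*

1. *For each fixed $\epsilon\in(0,\epsilon_0]$, the randomized query complexity of finding an $\epsilon$-fixed point over admissible $\pi$ is $2^{\Theta(n)}$.*
2. *Finding an $\epsilon_0$-fixed point is PPAD-hard when $\pi$ is promised to be admissible and is given as a program. The program approximates $\pi$ and $D\pi$ within $\eta$, in time polynomial in the input size and $1/\eta$.*

**Corollary 4.5 (Dichotomy).** *For an analytic rule, the query complexity over admissible parametrizations is bounded in $n$ for every $\epsilon>0$ if and only if the rule is integrable. Otherwise it is $2^{\Theta(n)}$ for every sufficiently small fixed $\epsilon$.*

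Theorem 4.3 also separates Nash from Stackelberg points when the follower's Hessian is the number one.

**Corollary 4.6 (Scalar follower).** *Let $J(\theta,w)=f(\theta)+wy$ and $L(\theta,w)=\frac12(w-c(\theta))^2$, with $\theta\in10\mathcal B^n$, $w\in\mathbb R$, and $(f,c)$ as in Theorem 4.3. A point with hypergradient gap at most $\epsilon$ can be found with $O(\epsilon^{-2})$ queries. Finding $(\theta,w)$ at which both $|\nabla_wL|$ and the gap of $\nabla_\theta J$ are at most $\epsilon_1/21$ requires $2^{\Omega(n)}$ queries.*

## 5 Actor-Critic Rules

For the objectives (1), put

$$b(p)=\nabla_wJ=\mathbb E_{\nu_p}[\phi],\qquad H(p)=\nabla_w^2L=\mathbb E_{\nu_p}[\phi\phi^\top]\succ0.$$

The critic's best response is $w^*(p)=H^{-1}\mathbb E_{\nu_p}[\phi V^p]$, and $\Phi=b^\top w^*$. The exact hypergradient is the rule

$$d\Phi=w^{*\top}db+b^\top dw^*.$$

We compare it with three other rules. The simultaneous-move game keeps only the direct gradient:

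$$\omega_{\rm Nash}=w^{*\top}db.$$

The usual one-step AC update is

$$\omega_{\rm AC}=\sum_{s,a}\nu_p(s)\Big(r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_{w^*}(s')\Big)\,dp(a\mid s).$$

For a set $Q$ of columns, the Nyström approximation of $H$ is $H_Q=H_{[:,Q]}H_{[Q,Q]}^{-1}H_{[Q,:]}$. At $w=w^*$, the derivative of $\nabla_wL$ with respect to $p$ equals $-H\,dw^*$. The expected Nyström hypergradient, with an exact inner solution and regularization $\alpha$, is therefore

$$\omega_{\rm Nys}=w^{*\top}db+\mathbb E_Q\big[b^\top(H_Q+\alpha I)^{-1}\big]H\,dw^*.$$

**Theorem 5.1.** *For every MDP and feature map as in Section 1.1, an $\epsilon$-fixed point of $d\Phi$ can be found with $O(\epsilon^{-2})$ queries. The same holds for $\omega_{\rm Nash}$ when $k=1$.*

*Now fix $A\ge2$, $k\ge2$, $S\ge k+5$, $\gamma\in(0,1)$, $\alpha>0$ and a distribution of $Q$. For Lebesgue-almost every $(P,r,\nu_0,\phi)$, none of $\omega_{\rm Nash}$, $\omega_{\rm AC}$ and $\omega_{\rm Nys}$ is integrable. Theorem 4.4 applies to each of them.*

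The critic's loss is strongly convex, so an approximately stationary critic is close to $w^*$. The lower bounds thus apply whether the critic is nested, simultaneous, or run on a second timescale.

The theorem suggests a repair. Restrict the critic itself to the coordinates in $Q$, and add $\frac\alpha2\|w\|^2$ to its loss. The exact hypergradient of this modified problem needs only $(H_{[Q,Q]}+\alpha I)^{-1}$. Its average over $Q$ is again the differential of a function, so the $O(\epsilon^{-2})$ bound holds, although for a different objective.

Hardness can also arise with no critic error. Many implementations use discounted action values but omit the factor $\gamma^t$ from the sum over time [5].

**Proposition 5.2.** *For every $\gamma\in(0,1)$, there is an episodic MDP with three nonterminal states and two actions in which the rule $\sum_t\mathbb E[Q^p(s_t,a_t)\,d\log p(a_t\mid s_t)]$, with exact action values $Q^p$, is not integrable.*

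## 6 Conclusion

For analytic rules, a single differential identity decides whether fixed points have dimension-free query complexity over all admissible parametrizations. Exact hypergradients satisfy it. Under the conditions of Theorem 5.1, vanilla AC and regularized Nyström hypergradients almost never do.

The lower bounds are worst-case over parametrizations, and $\epsilon_0$ may be very small. They concern the fixed points of a rule, and do not prevent that rule from visiting good policies. On the integrable side, we have not determined whether the dependence on $1/\epsilon$ can always be made polynomial, or whether analyticity is necessary.

## A Omitted Proofs

### A.1 Sketches

If Algorithm 1 runs for too long, two of its scans look alike in policy space. The iterates between them then form a closed curve along which $\omega$ is positive. The scans contract this curve without meeting a zero of $\omega$, which Haefliger's theorem forbids.

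For the lower bound, we build a ridge along an exponentially long hidden path. A bounded function cannot rise at a constant rate along such a ridge. We therefore give the ridge a periodic corrugation that depends on the extra coordinate $y$, like the thread of a screw. The slope along the ridge and the force on $y$ become the two components of a rotating vector, so they cannot vanish together.

### A.2 Convergence Proof

Dividing $G$ and $\epsilon$ by $\Lambda$, we may assume $\Lambda=1$ and $\epsilon\ge20h$. Write $p_t=\pi(\theta^{(t)})$.

**Lemma A.1.** *Suppose $\operatorname{gap}(\theta^{(t)})>\epsilon$, and let $q\in\mathcal K$ satisfy $\|q-p_t\|\le h^2$. Then every $q'$ on the segment $[q,p_{t+1}]$ satisfies*

$$\langle G(q'),p_{t+1}-q\rangle\ge11h^2.$$

*Proof.* The step $\Delta=\theta^{(t+1)}-\theta^{(t)}$ has $\|\Delta\|\le2h$ and $\langle F(\theta^{(t)}),\Delta\rangle=h\operatorname{gap}(\theta^{(t)})\ge20h^2$. By admissibility, $p_{t+1}-p_t$ is within $2h^2$ of $D\pi(\theta^{(t)})\Delta$. Hence

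$$\langle G(p_t),p_{t+1}-q\rangle\ge20h^2-2h^2-h^2=17h^2.$$

Since $\|q'-p_t\|\le2h$ and $\|p_{t+1}-q\|\le3h$, replacing $G(p_t)$ by $G(q')$ loses at most $6h^2$. ∎

**Proof of Theorem 4.2.** By analyticity, $\omega\wedge d\omega=0$ on the whole domain of $\omega$. Let $\mathcal U$ be that domain with the zeros of $G$ removed. We consider only rounds in which the algorithm does not return.

*The scans avoid zeros.* Put $p_{t,j}=\pi(jh\theta^{(t)})$. The gap at $\theta$ is at most $2\|G(\pi(\theta))\|$, so $\|G(p_{t,j})\|>10h$. Consequently the convex set

$$\mathcal C_{t,j}=\{p\in\mathcal K:\|p-p_{t,j}\|\le10h\}$$

lies in $\mathcal U$. Let $\Sigma_t$ be the polygonal path through $p_{t,0},\dots,p_{t,1/h}$. It joins $\pi(0)$ to $p_t$, and its edges have length at most $h$.

Call two rounds $t,t'$ *close* if $\|p_{t,j}-p_{t',j}\|\le2h$ for all $j$. Consecutive rounds are close. For close rounds, the four points $p_{t,j},p_{t,j+1},p_{t',j},p_{t',j+1}$ all lie in $\mathcal C_{t,j}$. Filling these quadrilaterals gives a homotopy in $\mathcal U$ with fixed endpoints:

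$$\Sigma_t\cdot[p_t,p_{t'}]\simeq\Sigma_{t'}.\tag{4}$$

*Two scans must agree.* Fix two cubical grids in $\mathbb R^m$, with cell diameters $h$ and $h^2$. The *signature* of round $t$ lists the coarse cells of all the $p_{t,j}$ and the fine cell of $p_t$.

The first coarse cell is always the same. Each later one has $O(1)$ possibilities given its predecessor, and the fine cell has $O(h^{-2m})$ possibilities. There are thus $\exp(O(1/h))$ signatures.

Suppose rounds $t<t'$ have the same signature. They are close, so repeated use of (4) shows that the closed polygon $p_t,p_{t+1},\dots,p_{t'},p_t$ is null-homotopic in $\mathcal U$. The triangle with vertices $p_{t'},p_t,p_{t+1}$ lies in $\mathcal C_{t,1/h}$. Therefore the closed polygon

$$p_{t+1},\ p_{t+2},\ \dots,\ p_{t'},\ p_{t+1}\tag{5}$$

is also null-homotopic.

By Lemma A.1, $\omega$ is strictly positive along every edge of (5). For the last edge, take $q=p_{t'}$. The vectors on which $\omega$ is positive form an open convex cone at each point. Mollifying (5) therefore gives a smooth null-homotopic loop on whose tangent $\omega$ is positive.

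To make this loop embedded, append the cosine and sine of its angular parameter, and pull $\omega$ back to $\mathcal U\times\mathbb R^2$. This contradicts Theorem 2.3.

All signatures are therefore distinct. Each round makes $1/h+1$ queries, so the total is $\exp(O(1/\epsilon))$.

*Part 1.* If $G$ has no zero in $\mathcal K$, every loop in $\mathcal K$ is null-homotopic in $\mathcal U$. The fine cell alone then serves as a signature, and there are $O(h^{-2m})$ rounds.

*Part 2.* Lemma A.1 uses only the gaps at the iterates. It shows that $\omega$ does not vanish on the polygon $p_0,p_1,\dots$, so $\lambda$ has constant sign there. The integral of $\omega$ over each edge is at least $11h^2$. Hence $\Psi$ changes monotonically, by at least $11h^2/\max_{\mathcal K}|\lambda|$ per step. Since $\Psi$ is bounded, there are $O(h^{-2})$ steps. ∎

### A.3 Hardness Proofs

#### A.3.1 The hidden curve

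Take a binary linear code with constant rate, constant relative distance, and polynomial-time encoding and decoding from a constant fraction of errors [15]. Pad it to length $n_0=\lfloor(n-4)/2\rfloor$ and divide the codewords by $\sqrt{n_0}$. This gives vectors $E(u)\in\mathcal B^{n_0}$, indexed by $N+1=2^{\Omega(n)}$ vertices $u$. They are a constant distance apart, and $E(0)=0$.

Let $u_0=0,u_1,\dots,u_N$ be an ordering of the vertices. A *lookup* at a vertex returns its predecessor and successor, if they exist.

Write $\theta=(\xi,y)$. We divide $\xi$ into a *height* $\xi_0$, a two-dimensional *clock*, and two *registers* in $\mathbb R^{n_0}$. Let $e_0$ be the unit height vector. Define a smooth curve $\Gamma:(-\infty,N+0.2]\to\mathbb R^{n-1}$ as follows, with any spare coordinate set to zero.

* The height $\Gamma_0(s)$ is nondecreasing. It equals $s$ for $s\le-0.1$ and $0$ for $s\ge0$.
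* The clock stays in the unit disc. It equals $0$ for $s\le-2$ and $(\cos2\pi s,\sin2\pi s)$ for $s\ge-1$.
* Both registers start at $E(u_0)=0$. For $0\le i<N$, the first moves from $E(u_i)$ to $E(u_{i+1})$ during $[i+0.2,i+0.3]$, and the second does so during $[i+0.7,i+0.8]$. Each move follows the segment with a fixed smooth step function. At other times the registers are constant.

Each derivative of $\Gamma$ is bounded independently of $n$ and of the ordering. Within the domain of $\Gamma$, the first register equals $E(u_j)$ on $[j-0.7,j+0.2]$, and the second equals $E(u_j)$ on $[j-0.2,j+0.7]$.

**Lemma A.2.** *There is an absolute constant $c_0>0$ such that $\|\Gamma(s)-\Gamma(s')\|\ge c_0\min\{|s-s'|,1\}$.*

*Proof.* Let $s<s'$. If $s\le-0.2$, the heights differ by at least $\min\{s'-s,0.1\}$.

Otherwise, let $i$ be the integer nearest to $s'-s$. The clocks differ by at least $4|s'-s-i|$, which suffices if $i=0$ or $|s'-s-i|\ge0.1$.

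In the remaining case, $s$ and $s'-i$ lie in a common interval of the form $[j-0.7,j+0.2]$ or $[j-0.2,j+0.7]$. One register then equals $E(u_j)$ at $s$ and $E(u_{j+i})$ at $s'$. These are distinct codewords. ∎

Fix a small absolute constant $r_0$, below the decoding radius of the code. The *tube* is the set of points at distance less than $r_0$ from the curve.

For $\xi$ in the tube, Lemma A.2 confines all $s$ with $\|\xi-\Gamma(s)\|<r_0$ to an interval of length $2r_0/c_0$. On this interval $\|\xi-\Gamma(s)\|^2$ is strictly convex, because $\|\Gamma'\|\ge c_0$, $\Gamma''$ is bounded, and $r_0$ is small. The nearest point therefore has a unique parameter $\tau(\xi)$. Put

$$v=\xi-\Gamma(\tau),\qquad\rho=\|v\|^2/r_0^2.$$

Where $\tau<N+0.2$, we have $v\perp\Gamma'(\tau)$, and implicit differentiation gives

$$\nabla\rho=\frac{2v}{r_0^2},\qquad\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\langle v,\Gamma''(\tau)\rangle}.\tag{6}$$

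For small $r_0$, the number $\mu\doteq\langle\nabla\tau,\Gamma'(\tau)\rangle$ lies in $[1/2,2]$, and $\mu=1+O(\sqrt\rho)$. Differentiating (6) repeatedly bounds each higher derivative of $\tau$ and $\rho$ independently of $n$.

#### A.3.2 The field

Fix smooth functions $\beta,\chi,\sigma,\zeta$ with values in $[0,1]$ such that:

* $\beta(0)=1$, $\beta'<0$ on $[0,1/3)$, and $\beta=0$ on $[1/3,1]$;
* $\chi=1$ on $[0,1/3]$, and $\chi=0$ on $[2/3,1]$;
* $\sigma(y)=1$ for $|y|\le1$, and $\sigma(y)=0$ for $|y|\ge2$;
* $\zeta(s)=1$ for $s\le N$, and $\zeta(s)=0$ for $s\ge N+0.1$, with a profile independent of $N$.

Fix also a smooth phase $\psi$, with $\psi(s)=0$ for $s\le0$ and $\psi(s)=2\pi s$ for $s\ge0.1$. Let

$$I_1(s)=\int_0^s\cos\psi,\qquad I_2(s)=-\int_0^s\sin\psi.$$

Both functions are 1-periodic on $[0.1,\infty)$, and hence bounded on $[-11,\infty)$.

Outside the tube, set $f=-\xi_0$ and $\ell=y$. Inside it, put $z=2\beta(\rho)-1$ and

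$$f=-\xi_0+\zeta(\tau)\Big[\sigma(y)\big(M+\Gamma_0(\tau)\big)\beta(\rho)+\delta\,\chi(\rho)\big(zI_1(\tau)+yI_2(\tau)\big)\Big],$$

$$\ell=y+\zeta(\tau)\,\chi(\rho)\,\sigma(y/2)\big(z\sin\psi(\tau)+y\cos\psi(\tau)-y\big).$$

The field is

$$F=(\nabla_\xi f,\,-\ell)=\nabla f+c\,\nabla y,\qquad c\doteq-\ell-\partial_yf.$$

We choose absolute constants in this order: $\delta$ small, an auxiliary $a>0$ small, and $M$ large.

The corrections vanish near the boundary of the tube and near the end of the curve, so $f$ and $c$ are smooth. On $10\mathcal B^n$ we have $\tau\ge-11$. Thus $f$, $c$ and each of their derivatives are bounded there independently of $n$.

Call $\theta$ *terminal* if $\xi$ is in the tube and $\tau\ge N$. The first register of a terminal point decodes to $u_N$.

**Lemma A.3.** *There is an absolute constant $c_1>0$ such that $\|F\|\ge c_1$ at every nonterminal point of $10\mathcal B^n$.*

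*Proof.* Suppose first that $\xi$ is outside the tube, or $\rho\ge1/3$, or $|y|\ge2$. The term containing $M$ then has zero $\xi$-gradient, so

$$\nabla_\xi f=-e_0+O(\delta),\tag{7}$$

with a constant independent of $M$. This vector has norm at least $1/2$.

At all remaining points, $\zeta=\chi=\sigma(y/2)=1$, and so $\ell=z\sin\psi+y\cos\psi$. Define $\ell^\perp=z\cos\psi-y\sin\psi$. Then

$$\ell^2+(\ell^\perp)^2=z^2+y^2.\tag{8}$$

By (6), the derivative of $f$ along the curve is

$$T\doteq\langle\nabla_\xi f,\Gamma'(\tau)\rangle=-\Gamma_0'(\tau)\big(1-\mu\,\sigma(y)\beta(\rho)\big)+\delta\mu\,\ell^\perp.\tag{9}$$

Since $\Gamma'$ is bounded, a constant lower bound on $|T|$ suffices. We may also assume $|\ell|\le1/4$. There are four cases.

*Case 1: $|y|\ge1$.* Then $\tau>0$, since otherwise $\ell=y$. Hence $\Gamma_0'(\tau)=0$. Equation (8) gives $|\ell^\perp|\ge1/2$, so $|T|\ge\delta/4$.

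*Case 2: $|y|<1$ and $a\le\rho\le1/3-a$.* The derivative of $f$ in the direction $v/\|v\|$ has absolute value at least

$$\frac{2\sqrt\rho}{r_0}\,|\beta'(\rho)|\,\big(M+\Gamma_0(\tau)+2\delta I_1(\tau)\big)-1.$$

The factor $\sqrt\rho\,|\beta'(\rho)|$ has a positive minimum on this interval. The expression therefore exceeds $1$ for large $M$.

In the last two cases, $|y|<1$ and $\rho\notin[a,1/3-a]$. For small $a$, we have $z\ge1/2$ when $\rho<a$, and $z\le-1/2$ when $\rho>1/3-a$.

*Case 3: $\tau\ge0$.* Again $\Gamma_0'(\tau)=0$. Equation (8) gives $(\ell^\perp)^2\ge3/16$, so $|T|\ge\delta/5$.

*Case 4: $\tau<0$.* Here $\ell^\perp=z$. If $\rho<a$, then $1-\mu\beta=O(\sqrt a)$. For $a$ small relative to $\delta$, equation (9) gives

$$T\ge\delta/4-O(\sqrt a)\ge\delta/5.\tag{10}$$

If $\rho>1/3-a$, then $\mu\beta\le1/2$. Since $\Gamma_0'\ge0$, equation (9) gives $T\le-\delta/4$. ∎

**Lemma A.4.** *For a small absolute constant $\epsilon_1>0$, every solution of (3) is terminal.*

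*Proof.* Let $\theta$ be a nonterminal solution. By (3) and Lemma A.3,

$$\Big\|\frac F{\|F\|}-\frac\theta{10}\Big\|\le\eta\doteq\sqrt{\frac{\epsilon_1}{5c_1}}.$$

Take $\eta$ small relative to all earlier constants. Then $\|\theta\|>9$, and $F=\lambda\theta+O(\eta)$ with $\lambda=\|F\|/10\ge c_1/10$.

Either $|y|\ge4$ or $\|\xi\|>8$. Points of the tube with $\|\xi\|>8$ have $\tau<-2$, where $\psi=0$. In both cases, then, $\ell=y$. The last coordinate of $F$ gives $-y=\lambda y+O(\eta)$. Hence $y=O(\eta)$ and $\|\xi\|>8$.

If $\xi$ is outside the tube or $\rho\ge1/3$, equation (7) gives $\xi=-10e_0+O(\delta)+O(\eta)$. Since $-10e_0=\Gamma(-10)$, this puts $\xi$ in the tube with $\rho<1/3$, a contradiction.

Otherwise $\xi$ is near the straight part $\Gamma(s)=se_0$. There $\xi_0=\tau<-2$, and $v$ is the component of $\xi$ orthogonal to $e_0$. The corresponding component of $F$ is

$$\frac2{r_0^2}\,\beta'(\rho)\,\big(M+\Gamma_0+2\delta I_1\big)\,v,$$

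a nonpositive multiple of $v$. It also equals $\lambda v+O(\eta)$. Hence $v=O(\eta)$ and $\rho<a$.

Now (10) shows that the height component of $F$ is at least $\delta/5$. This contradicts its being equal to $\lambda\xi_0+O(\eta)$. ∎

#### A.3.3 Main results

**Proof of Theorem 4.3.** We first simulate a query with at most two lookups. Decode each register of $\xi$ that is within $r_0$ of a codeword, and look up the resulting vertices.

The part of the curve with $s\le0$ is known. Suppose $\xi$ is in the tube with $\tau>0$, and let $i$ be the integer nearest to $\tau$. One register is within $r_0$ of $E(u_i)$. The lookup at $u_i$ reveals the nearby arc, and whether $i$ is $0$ or $N$. By periodicity, no further knowledge of $i$ is needed to evaluate $f$ and $\ell$ near $\theta$. If no known or revealed arc is within $r_0$ of $\xi$, then $\xi$ is outside the tube.

By Lemma A.4, it remains to bound the number of lookups needed to find $u_N$. Draw the ordering uniformly, and condition on at most $q$ lookups, none of them at $u_N$.

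The revealed edges split the vertices into at least $N+1-2q$ directed fragments. All orders of these fragments that begin with the fragment of $u_0$ are consistent with the answers and are equally likely. Any given vertex is therefore $u_N$ with probability at most $1/(N-2q)$.

Counting the output as one more lookup, the success probability is at most $(q+1)/(N-2q)$. For $q\le N/10$ and large $N$, this is below $1/2$. ∎

**Proof of Theorem 4.4.** *Part 1.* By continuity, $\omega\wedge d\omega\ne0$ at some interior point of $\mathcal K$. Choose a three-dimensional affine subspace through this point on which it remains nonzero. Theorem 2.4 gives a smooth map $\iota$ from a closed neighborhood of $0\in\mathbb R^3$ into the interior of $\mathcal K$, with $\iota^*\omega=dx_3+x_1dx_2$.

For $(f,c)$ from Theorem 4.3, put $\bar\theta=10\theta$, let $\bar y$ be its last coordinate, and define

$$\pi(\theta)=\iota\big(\kappa\,c(\bar\theta),\ \kappa\,\bar y,\ \kappa^2f(\bar\theta)\big).$$

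For a small $\kappa>0$ depending only on $\iota$ and $C$, this map is well defined. Its first two derivatives are $O(\kappa)$, so it is admissible.

The update (2) equals $10\kappa^2(\nabla f+c\nabla y)(\bar\theta)$. Its gap at $\theta$ is $\kappa^2$ times the left side of (3) at $\bar\theta$. A query to $\pi$ is answered by one query to $(f,c)$. The lower bound follows for all $\epsilon\le\kappa^2\epsilon_1$, and we set $\epsilon_0=\kappa^2\epsilon_1/2$.

For the matching upper bound, note that the gap is $O(1)$-Lipschitz and has a zero. A net of $\mathcal B^n$ with $O(1/\epsilon)^n$ points therefore contains an $\epsilon$-fixed point.

*Part 2.* We reduce from the PPAD-complete problem End-of-the-Line [16]. Its input is a directed graph, given by circuits, with in-degrees and out-degrees at most one and with a source at $0$. The task is to find another source or a sink.

Use the curve above for the path starting at $0$. Give every other nontrivial component a curve of height zero, with the same clock and register motions and with the periodic versions of $\cos\psi,\sin\psi,I_1,I_2$. For a path, extend the parameter interval by $0.2$ at both ends and apply the cutoff $\zeta$ at both ends. For a cycle, use a closed curve with no cutoff.

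The register argument of Lemma A.2 separates distinct components. It also applies within a cycle, with parameter distance measured modulo the period. On the new tubes, Lemma A.3 applies as it does for $\tau>0$, except in the end zones. These tubes lie in $\|\xi\|<4$, so the proof of Lemma A.4 is unchanged. Every solution thus decodes to an endpoint other than $0$.

Evaluating $f$, $c$ and their gradients requires decoding two registers, evaluating the circuits, solving a one-dimensional strongly convex problem for $\tau$, and evaluating fixed functions of one variable. With standard computable cutoffs, this takes polynomial time.

Finally, replace $\iota$ by a fixed polynomial map with rational coefficients that is close to it in $C^2$. For $\kappa$ chosen with slack, this preserves admissibility and changes all gaps by less than $\epsilon_0$. ∎

Corollary 4.5 combines Theorems 4.2 and 4.4.

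**Proof of Corollary 4.6.** The hyperobjective $\Phi=f+cy$ has bounded values and bounded first two derivatives. After rescaling, it is an admissible parametrization for the rule $dp$ on an interval, so part 2 of Theorem 4.2 applies.

For the lower bound, $\nabla_\theta J$ differs from $F$ by a vector of norm $|w-c(\theta)|=|\nabla_wL|$. The domain has diameter $20$, so the two stated conditions imply (3). ∎

### A.4 Reinforcement Learning Proofs

**Proof of Theorem 5.1.** The coefficients of all four rules are rational functions of $p$ and of the data $(P,r,\nu_0,\phi)$. Their denominators are products of $\det(I-\gamma P_p)$, principal minors of $H$, and $\det(H_Q+\alpha I)$, where $P_p$ is the state transition matrix of $p$. None of these vanishes on $\mathcal K$ when $\nu_0>0$ and the features are independent. Assumption 4.1 therefore holds.

The rule $d\Phi$ has the form required by part 2 of Theorem 4.2. So does $w^*\,db$ when $k=1$. This proves the first two claims.

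The coefficients of $\omega\wedge d\omega$ are also rational, and a nonzero polynomial vanishes only on a null set. For the last claim, it therefore suffices to exhibit one data set of each size for which the three rules are non-integrable.

Let $\nu_0$ be uniform. Take three decision states $s_1,s_2,s_3$, and make all other states absorbing. Name four of these $x_1,x_2,x_3,o$. At $s_i$, the first action, which has probability $p_i$, leads to $x_i$. Every other action leads to $o$. The reward is $1-\gamma$ at $x_1$ and $x_3$, and zero elsewhere.

Let the first feature be the indicator of $\{x_1,x_2\}$, and the second the indicator of $x_3$. Let the remaining $k-2$ features indicate further absorbing states, which exist because $S\ge k+5$.

We have $\nu_p(x_i)=(1+\gamma p_i)/S$. The functions

$$B=\nu_p(x_1)+\nu_p(x_2),\qquad W=\nu_p(x_1)/B,\qquad Y=\nu_p(x_3)$$

have linearly independent differentials. In terms of them,

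$$b=(B,Y,1/S,\dots,1/S),\qquad H=\operatorname{diag}(b),\qquad w^*=(W,1,0,\dots,0).$$

It follows that

$$\omega_{\rm Nash}=dY+W\,dB,\qquad\omega_{\rm Nash}\wedge d\omega_{\rm Nash}=dY\wedge dW\wedge dB\ne0.$$

Only the decision states contribute to $\omega_{\rm AC}$, and $\nu_p(s_i)=(1-\gamma)/S$. Hence

$$\omega_{\rm AC}=\frac{(1-\gamma)\gamma}{S}\,(W\,dp_1+W\,dp_2+dp_3)=(1-\gamma)\,\omega_{\rm Nash},$$

which is also non-integrable.

Finally, let $\vartheta$ be the probability that $Q$ contains the first column. Since $H$ is diagonal,

$$\omega_{\rm Nys}=dY+W\,dB+g(B)\,dW,\qquad g(B)=B^2\Big(\frac{\vartheta}{B+\alpha}+\frac{1-\vartheta}{\alpha}\Big).$$

Therefore

$$\omega_{\rm Nys}\wedge d\omega_{\rm Nys}=\big(1-g'(B)\big)\,dY\wedge dW\wedge dB.$$

The rational function $1-g'$ equals $1$ at $B=0$, so it cannot vanish on an interval. ∎

**Proof of Proposition 5.2.** The episode starts at $s_1$ or $s_2$ with equal probability. At $s_1$ and $s_3$, the first action pays $1$, the second pays $0$, and the episode ends. At $s_2$ there is no reward. The first action leads to $s_3$, and the second ends the episode.

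Let $p_i$ be the probability of the first action at $s_i$. The rule is

$$\omega=\tfrac12\,(dp_1+\gamma p_3\,dp_2+p_2\,dp_3),$$

and $\omega\wedge d\omega=\frac{1-\gamma}{4}\,dp_1\wedge dp_2\wedge dp_3\ne0$. ∎
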